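# When No Arithmetic Can Beat the Probabilistic Model of Roundoff: Sharp Lower Bounds in High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic roundoff analysis gives each operation an independent error, uniform over the local spacing of the number format. We show that this model also limits what other arithmetics can achieve. We allow a separate format for each intermediate value and an arbitrary lookup table for each operation. We work in the high-precision limit, with a fixed program whose inputs have a density and with errors of the order of the spacing.

For fused multiply–add (FMA) programs with restricted reuse of values, no tables improve on the model at any confidence level. Round-to-nearest attains the model in locally uniform formats. The class includes layered networks with random weights and biases and smooth, nondegenerate activations. For expressions over $+,-,\times,\div$ without repeated variables or constants, the gain is at most one bit at any confidence level and half a bit in root mean square. Both constants are sharp. Finally, for FMA expressions in distinct, independent, bounded inputs, we determine the asymptotic mean square error of the best possible $p$-bit arithmetic.

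## 1 Introduction

The accuracy of a numerical computation depends on two design decisions. One is which numbers can be represented: fixed-point, floating-point, logarithmic, or a codebook fitted to the data. The other is which of these numbers each operation returns. When the input distribution is known, both can be adapted to it.

Constantinides, Dahlqvist, Rakamarić and Salvia [1] derive the distribution of a rounding error from that of the value being rounded, and then treat these errors as independent noise. They use their analysis for *probabilistic precision tuning*, the search for the cheapest floating-point format that meets an error bound with, say, 99% confidence. But how far can such a search go? Could a cleverer format make the errors vanish? Could a cleverer rounding rule make them cancel?

These possibilities are real. Fixed-point addition is exact, and so is logarithmic multiplication. An operation can also round the "wrong" way in order to pass information to its successor. The questions therefore cannot be settled inside a model that assumes independent errors.

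We prove lower bounds that make no such assumption, and they turn out to be given by the model itself. All results concern a fixed program as the precision tends to infinity. In (i)–(iii), errors on intermediate values are assumed to be of the order of the spacing. Our contributions are the following.

(i) We identify a class of *dispersive* operations. The error of a program is at least as spread out as the sum of the model's errors over these operations (Theorem 1).

(ii) If all operations are dispersive and the formats are locally uniform, round-to-nearest attains this bound. It is then optimal among all tables, at all confidence levels at once (Theorem 2).

(iii) If every arithmetic operation has two operands that are used nowhere else, no tables gain more than one bit over the model, or half a bit in root mean square (Theorem 3).

(iv) For constant-free expressions in distinct, independent, bounded inputs, with no division by zero, we optimize over all formats and tables. We find the least mean square error exactly for FMA expressions, and within a factor of two otherwise (Theorem 4).

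## 2 Overview Through a Dot Product

Consider first one FMA, $XY+Z$, with $X$ and $Y$ spread over a short interval around 1. Store the inputs and the result with spacing $q$. The model predicts a sum of four uniform errors, and hence a 99% error bound of about $1.41q$.

The three-operand sum $X+Y+Z$ has almost the same sensitivities, so it gets the same prediction. Yet fixed-point addition is exact, and the true 99% bound is about $1.19q$. Theorem 1 shows that no such improvement exists for the FMA as $q\to0$. This holds for every placement of the representable numbers with average spacing $q$, and for every table. The reason is a sum–product phenomenon: $ab+c$ is evenly distributed at fine scales, whatever arithmetic structure the operands have.

Now compute $Z+\sum_{i\le n}X_iY_i$ by a chain of FMAs, with independent standard normal inputs and $p$ bits per value. Theorem 4 implies that every arithmetic satisfies

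$$\liminf_{p\to\infty}\;4^{p}\,\mathbb E[\text{error}^2]\;\ge\;\Big(\frac{\sqrt3\,\pi}{4}-o(1)\Big)n^2\qquad(n\to\infty).\tag{1}$$

Relative to the size of the result, this is an error of about $1.17\sqrt n\,2^{-p}$. For this computation, the familiar $\sqrt n$ growth is unavoidable in every number system.

## 3 Preliminaries

### 3.1 Programs

A *program* has inputs $X=(X_1,\dots,X_n)$ with a joint density, and *wires* $1,\dots,s$. Wire $v$ computes a value $V_v$ by applying an operation $\mathrm{op}_v$ to a list of earlier wires, its *operands*, and to at most one input. The output is $f=V_s$.

Each input is read by exactly one wire. Normally this is a *conversion*, $V_v=X_i$, and a repeated variable is expressed by using that wire several times.

Operations are $C^\infty$ on open domains. We assume that, almost surely, each one is applied inside its domain at a point where none of its first partial derivatives vanishes. For $+,-,\times,\div$ and FMA, it suffices that no wire is identically zero. The *sensitivity* $\alpha_v(X)$ is the derivative of the output with respect to an additive perturbation of wire $v$.

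**Reuse of values.** A wire is *private* if it occurs exactly once as an operand, and *shared* otherwise. We use three further terms.

- The *cone* of $u$ consists of $u$ and the cones of its private operands.
- The *fringe* of $u$ is the set of shared operands of wires in its cone.
- The wire $u$ is *fed* if some wire in its cone reads an input.

An input read in the cone of $u$ affects wires outside that cone only through $u$.

### 3.2 Arithmetics

An *arithmetic* gives each wire a countable set of *words*, each with a real value, and a *table*. The table is any measurable map from the operands' words, and the input read if there is one, to a word $M_v$. We write $\hat V_v=\operatorname{val}(M_v)$ and $\hat f=\hat V_s$. Tables may be chosen at random, independently of $X$, so stochastic rounding is included.

We consider sequences of arithmetics indexed by a resolution $N\to\infty$, typically $N=2^p$. Let $z_v$ be the exact result of $\mathrm{op}_v$ on the computed operands. The scaled local and total errors are

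$$\varepsilon_v=N(z_v-\hat V_v),\qquad E_N=N(f-\hat f).$$

The sequence is *accurate* if every $N(\hat V_v-V_v)$ is bounded in probability.

It has *format densities* $\lambda_v$ if, for each $v$, the measures $N^{-1}\sum_m\delta_{\operatorname{val}(m)}$ converge vaguely to a locally finite measure $\mu_v$ whose absolutely continuous part has density $\lambda_v$. Convergence is only required on an open set that contains $V_v$ almost surely. This condition does not constrain the fine arrangement of the values.

The formats are *locally uniform* if, near almost every value of $V_v$, the function $\lambda_v$ is continuous and positive and the gaps between consecutive values are uniformly $(1+o(1))/(N\lambda_v)$. Fixed-point and logarithmic formats are examples. So is floating-point without overflow or underflow, where $\lambda_v(y)=2^{-\lfloor\log_2|y|\rfloor}$.

### 3.3 The Probabilistic Model

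Let the $U_v$ be uniform on $[-\frac12,\frac12]$, independent of each other and of $X$. For a set $D$ of wires, put

$$S_D=\sum_{v\in D}\frac{\alpha_v(X)}{\lambda_v(V_v)}\,U_v .$$

Terms with $\alpha_v=0$ are omitted, and $|S_D|=\infty$ if a remaining term has $\lambda_v(V_v)=0$. The *model error* $S$ is the sum over all wires.

This is a first-order, high-precision form of the model in [1], except that we keep the dependence of the spacing on the value. For floating-point with uniform significands, the relative error of one rounding has the "typical distribution" of that paper.

## 4 Lower Bounds on the Distribution of Roundoff Errors

Proofs for this section and the next are in the Appendix.

### 4.1 Dispersive Operations

**Definition 1.** A wire is *dispersive* if one of the following holds.

**(I)** It reads an input.

**(II)** It has three operands $a,b,c$, and near almost every execution its operation has the form
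$$\Psi\big(\varphi(a,b)+\psi(c)\big),\qquad \partial_a\partial_b\varphi\ne0,$$
with $\Psi,\varphi,\psi$ smooth. Moreover, $a$ and $c$ are private, $b$ lies outside the union $F$ of their fringes, and $a,b,c$ and the wires of $F$ are fed.

An FMA has this form, with $\varphi(a,b)=ab$. In an FMA expression without repeated variables or constants, every wire is dispersive.

The same is true of a layered network in which each neuron starts from its own random bias and performs one FMA per incoming edge, each with its own random weight. Here $a$ is the weight, $b$ the incoming value and $c$ the accumulator. A smooth activation with nonvanishing derivative can be included in the last FMA as $\Psi$. In this example values are reused many times and operands are dependent.

The condition on $b$ excludes Horner's rule. In $(ax+b)x+c$ both tables see $\hat x$. The first can therefore round so that its result, once multiplied by $\hat x$, lands on the grid of $c$.

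### 4.2 Optimality of the Model

**Theorem 1.** *Let $D$ be a set of dispersive wires of a program. Every accurate sequence of arithmetics with format densities $\lambda_v$ satisfies, for all $t>0$,*

$$\limsup_{N\to\infty}\mathbb P\big[|E_N|\le t\big]\le\mathbb P\big[|S_D|\le t\big].$$

*Consequently $\liminf\mathbb E[E_N^2]\ge\mathbb E[S_D^2]$.*

The actual local errors may be biased and correlated. Independence and uniformity appear only in the bound.

**Theorem 2.** *Suppose that all wires are dispersive and the formats are locally uniform. Under round-to-nearest, $E_N$ converges in distribution to $S$. Hence no accurate sequence with the same format densities has a higher limiting probability of meeting any error bound.*

For these programs the model is thus both correct and optimal.

### 4.3 Separate Additions and Multiplications

A private wire can be *fused* into the operation that uses it. Composing the two tables turns an arithmetic for the original program into one for the fused program. This gives an uncertainty principle for number formats.

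**Corollary 1.** *For $(X\times Y)+Z$ and $(X+Y)\times Z$, with separately rounded operations, the conclusion of Theorem 1 holds when $D$ contains every wire except the inner operation.*

Either operation can be made exact, but the pair always costs at least one full rounding of the result. Chains of operations of one kind can be exact, and the next theorem measures how much this is worth.

**Theorem 3.** *Suppose that every wire is either a conversion, or reads no input and has at least two private operands. Every accurate sequence with format densities $\lambda_v$ satisfies, for all $t>0$,*

$$\limsup_{N\to\infty}\mathbb P\big[|E_N|\le t\big]\le\mathbb P\big[|S|\le2t\big],\qquad \liminf_{N\to\infty}\mathbb E[E_N^2]\ge\tfrac12\,\mathbb E[S^2].$$

*Neither constant can be improved.*

The theorem covers all constant-free expressions over $+,-,\times,\div$ without repeated variables. It also covers Horner's rule with FMAs and random coefficients. The constants do not depend on the size of the program. Some restriction on reuse is necessary, since $x+y-y+y-\cdots$ has arbitrarily many operations that are exact in fixed-point.

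## 5 Optimal Precision Tuning

We now leave the formats free as well. Fix constants $\nu_v>0$. Let $\mathrm{OPT}(N)$ be the infimum of $\mathbb E[(f-\hat f)^2]$ over *all* arithmetics with at most $\nu_vN$ words on wire $v$. Intermediate words need not approximate anything.

Let $\rho_v$ be the density of $V_v$, and put

$$\gamma_v(y)=\rho_v(y)\,\mathbb E[\alpha_v^2\mid V_v=y],\qquad B=\sum_v\frac1{12\nu_v^2}\Big(\int\gamma_v^{1/3}\Big)^3 .$$

**Theorem 4.** *Consider a constant-free expression over $+,-,\times,\div$ and FMA without repeated variables. Let the inputs be independent and supported in a compact box on which no denominator vanishes. Then*

$$\tfrac12B\le\liminf_{N\to\infty}N^2\,\mathrm{OPT}(N)\le\limsup_{N\to\infty}N^2\,\mathrm{OPT}(N)\le B .$$

*If every arithmetic operation is an FMA, then $N^2\,\mathrm{OPT}(N)\to B$. The lower bounds also hold without the assumption on the support.*

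For FMA expressions, the search over all $p$-bit number systems therefore reduces asymptotically to one integral per wire.

## 6 Related Work

Probabilistic bounds for floating-point programs with random inputs are computed in [1,2] and, using concentration inequalities, by Tao et al. [3]. Higham and Mary [4] obtain bounds of order $\sqrt n$ from an independence hypothesis. These are upper bounds for a given arithmetic. Brent [5] compares number systems through their representation errors. Vladimirov and Diamond [6] justify a white-noise model for fixed-point systems under non-resonance conditions. Theorem 2 is of that kind, and serves here to show that Theorem 1 is attained.

The closest lower bounds come from quantization theory. For one value, the integral $\frac1{12}\int\rho/\lambda^2$ and the cube-root rule are due to Bennett [7] and to Panter and Dite [8]. Misra, Goyal and Varshney [9] extend them to functions of separately quantized inputs. Misra and Viswanathan [10] study functions of a stream. Yang, Grover and Kar [11] prove that mean square distortion accumulates when a linear function of Gaussian sources is computed on a tree with block coding.

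In these settings each encoder observes a continuous source of its own, as in case (I) of Definition 1. An arithmetic operation sees only finite words, and may incur no error at all. We know of no earlier sharp bound for such operations over arbitrary formats and tables, nor of one that holds at every confidence level.

Several ingredients of the proofs are borrowed. Induction with majorization and Riesz's inequality appears in Hajek, Mitzel and Yang [12]. The extremal role of uniform densities in convolutions goes back to Rogozin [13]. The Fourier argument for $ab+c$ is a continuous version of a standard sum–product estimate; see [14]. The upper bound in Theorem 4 uses classical subtractive dither [15].

## 7 Conclusions and Future Work

For programs whose operations are all dispersive, the probabilistic model gives the best high-precision error distribution available to an accurate arithmetic with given format densities. Round-to-nearest achieves it in locally uniform formats. For the programs of Theorem 3, tailored tables save at most one bit.

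Three questions remain open. We give no explicit precision from which the bounds apply. We do not locate the optimum between $B/2$ and $B$ for expressions with separate additions. Finally, our argument does not charge an FMA whose two factors are both shared, as happens in Gaussian elimination.

## Appendix A. Proofs

We use three published results. Here $g^*$ is the symmetric decreasing rearrangement of $g$, and $A^*$ is the centred interval of length $|A|$.

- **Riesz [16].** For nonnegative integrable $g_1,g_2,g_3$, the integral $\iint g_1(y)g_2(y+z)g_3(z)\,dy\,dz$ does not decrease when each $g_i$ is replaced by $g_i^*$.
- **Birnbaum [17].** Call $Y$ *more peaked* than $Y'$ if $\mathbb P[|Y|\le t]\ge\mathbb P[|Y'|\le t]$ for all $t$. This relation is preserved by sums of independent symmetric unimodal variables.
- **Hörmander [18].** Let $\varphi$ be smooth and real, with $\partial_a\partial_b\varphi\ne0$ near a compact rectangle $I\times J$. The operator $\mathcal T_\xi g(b)=\int_I e^{i\xi\varphi(a,b)}g(a)\,da$ has norm $O(|\xi|^{-1/2})$ from $L^2(I)$ to $L^2(J)$.

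### A.1 A Rearrangement Lemma

Fix $L>0$. Let $G:\mathbb R\to[0,1]$ be integrable, even, $L$-Lipschitz and nonincreasing on $[0,\infty)$. Let $\mathcal C(G)$ be the set of $L$-Lipschitz functions $g:\mathbb R\to[0,1]$ such that

$$\int_Ag\le\int_{A^*}G\quad\text{for every Borel set }A\text{ of finite measure.}$$

This class contains $0$ and $G$, and is closed under translations and mixtures. Shrinking $A$ to a point shows that its members satisfy $g(0)\le G(0)$. Write $u_\Delta$ for the uniform density on $[-\Delta/2,\Delta/2]$.

**Lemma 1.** *Let $Z$ have density at most $1/(K\Delta)$. Let $J$ be a random index with at most $K$ values, depending on $Z$ in any way. If every $g_j$ lies in $\mathcal C(G)$, then $y\mapsto\mathbb E[g_J(y+Z)]$ lies in $\mathcal C(G*u_\Delta)$.*

*Proof.* The range and Lipschitz conditions are clear. Let $q_j\le1/(K\Delta)$ be the sub-density of $Z$ on $\{J=j\}$. Put $\ell_j=K\Delta\int q_j$, so that $\sum_j\ell_j=K\Delta$.

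Fix $A$ and let $H=\mathbf 1_{A^*}*G$, a symmetric decreasing function. By the layer-cake formula, $\int g_j^*k\le\int Gk$ for every symmetric decreasing $k\ge0$. We apply Riesz's inequality, and then this fact with $k=\mathbf 1_{A^*}*q_j^*$:

$$\int_A\int g_j(y+z)q_j(z)\,dz\,dy\le\int Hq_j^*\le\frac1{K\Delta}\int_{-\ell_j/2}^{\ell_j/2}H .$$

The last integral is concave in $\ell_j$. By Jensen's inequality, the sum over $j$ is at most
$$\frac1\Delta\int_{-\Delta/2}^{\Delta/2}H=\int_{A^*}G*u_\Delta.\qquad\square$$

### A.2 Localization

Call a point $x_0$ *generic* if the following hold.

- The conditions on operations in §3.1 and Definition 1 hold at $x_0$.
- Each $V_v(x_0)$ lies in the open set on which $\mu_v$ is defined.
- For every fed wire $v$, the total variation of $\mu_v-\lambda_v(V_v(x_0))\,\mathrm{Leb}$ on intervals $I$ centred at $V_v(x_0)$ is $o(|I|)$.

A fed wire has a nonzero derivative with respect to any input read in its cone. Indeed, that input reaches it along a single path, so the derivative is a product of nonzero factors. Hence a fed wire has a density. By the Lebesgue differentiation theorem, $X$ is almost surely generic.

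Let $\mathbb P_h$ be the uniform law on the cube of side $h$ centred at $x_0$. The inputs are independent under $\mathbb P_h$. We always take $h$ small and then $N$ large.

Call a sequence *bounded near $x_0$* if its tables are deterministic and $\hat V_v-V_v=O(1/N)$ uniformly near $x_0$, for all $v$. The local errors are then bounded on the cube, and Taylor's formula gives

$$E_N=\sum_v\alpha_v(x_0)\,\varepsilon_v+O(h)+O(1/N).\tag{2}$$

If $u_1<\dots<u_k$ are fed wires, none in the cone of another, then for all intervals $I_j$,

$$\mathbb P_h\big[V_{u_j}\in I_j\text{ for all }j\big]\le\prod_j\frac{C_0|I_j|}{h},\tag{3}$$

with $C_0$ independent of $h$. To see this, take an input read in the cone of $u_k$. It does not affect $u_1,\dots,u_{k-1}$, and $V_{u_k}$ is monotone in it with derivative bounded away from zero. Integrate over this input and repeat.

**Lemma 2.** *Let $\mathcal A_N$ be Borel sets of inputs. Suppose that $\limsup_{h\to0}\limsup_N\mathbb P_h[\mathcal A_N]\le\beta(x_0)$ for almost every $x_0$ under the law of $X$. Then $\limsup_N\mathbb P[\mathcal A_N]\le\mathbb E[\beta(X)]$.*

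*Proof.* Pass to a subsequence that attains the upper limit and along which $\mathbf 1_{\mathcal A_N}$ converges weak-$*$ in $L^\infty$, say to $\omega$. The limit of $\mathbb P_h[\mathcal A_N]$ is the average of $\omega$ over the cube. Lebesgue differentiation gives $\omega(X)\le\beta(X)$ almost surely. Finally, $\mathbb P[\mathcal A_N]\to\mathbb E[\omega(X)]$ because $X$ has a density. $\square$

### A.3 The Sum–Product Estimate

Work under $\mathbb P_h$ with a sequence bounded near a generic point. Fix a dispersive wire $v$, a number $\eta\in(0,1)$ and an integer $Q$. We define a variable $z'$ and $\sigma$-algebras $\mathcal O\subseteq\mathcal G$.

In case (I), let $\mathcal G=\mathcal O$ be generated by the inputs read before $v$, and put $z'=z_v$.

In case (II), let $\mathcal O$ be generated by the inputs read before $v$ outside the cones of $a$ and $c$. All wires before $v$ and outside these cones are $\mathcal O$-measurable, including $b$ and the wires of $F$. Write $M_F$ for the tuple of words on $F$.

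A *label* $\kappa_a$ is any function of $M_F$ and the inputs in the cone of $a$ that takes at most $Q$ values. Define $\kappa_c$ in the same way. Take new independent variables $\zeta_a,\zeta_b,\zeta_c$, uniform on $[-1,1]$. Put $a'=\hat V_a+\eta\zeta_a/N$, define $b'$ and $c'$ likewise, and set

$$z'=\mathrm{op}_v(a',b',c'),\qquad\mathcal G=\sigma(\mathcal O,\kappa_a,\kappa_c,\zeta_b).$$

In both cases $|z'-z_v|\le C_1\eta/N$, with $C_1$ independent of $\eta$ and $Q$. Let $\Pi_r$ average a function over each interval $[jr,(j+1)r)$, $j\in\mathbb Z$.

**Lemma 3.** *The conditional density $\varrho$ of $z'$ given $\mathcal G$ satisfies*
$$\mathbb E\|\varrho-\Pi_r\varrho\|_1\le C_2r^{1/5}\qquad(0<r<1).$$
*The constant may depend on $h,\eta,Q$, but not on $N$ or the labels.*

*Proof.* We use two facts: $\Pi_r$ is a contraction on $L^1$, and $\|q-\Pi_rq\|_1$ is at most $r$ times the total variation of $q$.

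In case (I), $z'$ is a smooth function of a fresh uniform input, with derivative bounded away from zero. So $\varrho$ has uniformly bounded variation, and the claim follows.

Consider case (II). Given $\mathcal O$ and $\zeta_b$, the pairs $(a',\kappa_a)$ and $(c',\kappa_c)$ are independent, and their laws depend only on $M_F$. Condition on all inputs except one in the cone of $a$. As in (3), the probability that $\hat V_a$ lies in a given interval of length $2\eta/N$ is then $O(1/N)$. Hence $a'$ has a bounded conditional density. The same holds for $c'$, and so for $\psi(c')$.

Let $\pi_{m,i}$ be the sub-density of $a'$ on $\{\kappa_a=i\}$ given $M_F=m$. Let $\chi_{m,j}$ be that of $\psi(c')$ on $\{\kappa_c=j\}$. These functions are bounded in $L^2$.

The wires of $F\cup\{b\}$ are fed, and none lies in the cone of another, since each is shared or is used only by $v$. By (3), the sub-density of $b'$ on $\{M_F=m\}$ is $O(N^{-|F|})$. Only $O(N^{|F|})$ tuples $m$ can occur. Therefore every $\Theta\ge0$ satisfies

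$$\mathbb E[\Theta(M_F,b')]\le C\,\max_m\int\Theta(m,y)\,dy,\tag{4}$$

where $y$ ranges over a fixed small interval.

Given $\mathcal O$ and $\zeta_b$, let $k$ be the sub-density of $\varphi(a',b')+\psi(c')$ on $\{\kappa_a=i,\kappa_c=j\}$. Its Fourier transform is

$$\hat k(\xi)=\mathcal T_\xi\pi_{M_F,i}(b')\;\hat\chi_{M_F,j}(\xi).$$

By (4), Hörmander's estimate and Plancherel's theorem, for $R\ge1$,

$$\mathbb E\int_{|\xi|>R}|\hat k(\xi)|^2d\xi\le C\max_m\int_{|\xi|>R}\frac{\|\pi_{m,i}\|_2^2}{|\xi|}\,|\hat\chi_{m,j}(\xi)|^2d\xi=O(1/R).$$

The function $k$ is supported in a fixed compact interval near which $\Psi$ is a diffeomorphism. On this interval, the part of $k$ with frequencies above $R$ has expected $L^1$ norm $O(R^{-1/2})$. The remaining part has variation $O(R^2)$, because $|\hat k|\le1$. Both bounds survive the change of variables by $\Psi$.

Summing over the at most $Q^2$ pairs of labels gives
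$$\mathbb E\|\varrho-\Pi_r\varrho\|_1=O(R^{-1/2}+rR^2).$$
Take $R=r^{-2/5}$. $\square$

By maximal coupling, there is thus a variable $z''$ such that

$$z''\text{ has conditional density }\Pi_r\varrho\text{ given }\mathcal G,\qquad\mathbb P_h[z''\ne z']\le C_2r^{1/5}.\tag{5}$$

### A.4 Proofs for §4.2

**Proposition 1.** *Let the sequence be bounded near a generic point $x_0$. Let $D$ be a set of dispersive wires with $\lambda_v(V_v(x_0))>0$. Then, for $t>0$,*

$$\limsup_{h\to0}\limsup_{N\to\infty}\mathbb P_h\big[|E_N|\le t\big]\le\mathbb P\big[|S_D|\le t\mid X=x_0\big].$$

*Proof.* Write $\alpha_v$ and $\lambda_v$ for the values at $x_0$, and remove from $D$ the wires with $\alpha_v=0$. Fix $\delta>0$, and put $L=1/\delta$ and $\Delta_v=|\alpha_v|/(\lambda_v+\delta)$.

Let $G_s$ be the trapezoidal function that equals 1 on $[-t-\delta,t+\delta]$ and vanishes outside $[-t-2\delta,t+2\delta]$. Put $G_{v-1}=G_v*u_{\Delta_v}$ for $v\in D$, and $G_{v-1}=G_v$ otherwise.

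Let $W_v$ list the words on those wires $u\le v$ that are shared or are used after $v$. It takes finitely many values. Define

$$T_v=\sum_{u\le v}\alpha_u\varepsilon_u,\qquad A_v=\sup\mathbb E\big[g_{W_v}(T_v)\big],$$

where the supremum is over all families $w\mapsto g_w\in\mathcal C(G_v)$. Letting the test function depend on the words accounts for anything that later tables can do with them.

By (2), $\mathbb P_h[|E_N|\le t]\le A_s$. Also
$$A_0\le G_0(0)=\mathbb E\Big[G_s\Big(\sum_{v\in D}\Delta_vU_v\Big)\Big].$$
We will show, for each $v$, that

$$\limsup_{h\to0}\limsup_{N\to\infty}\,(A_v-A_{v-1})\le0.\tag{6}$$

The proposition follows by summing over $v$ and letting $\delta\to0$. Fix a family $g_w\in\mathcal C(G_v)$. The estimates below are uniform in this family.

*Wires outside $D$.* Average $g_{W_v}(\,\cdot+\alpha_v\varepsilon_v)$ over the input read by $v$, if there is one. The result lies in $\mathcal C(G_v)$ and is determined by $W_{v-1}$. So $A_v\le A_{v-1}$.

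*Wires in $D$: averaging.* With $\mathcal G$ as in §A.3, and labels specified below, put

$$\bar g(y)=\mathbb E\big[g_{W_v}(y+\alpha_v\varepsilon_v)\mid\mathcal G\big].$$

We claim that the function $\bar g$ is determined by $W_{v-1}$, and that

$$\mathbb E[g_{W_v}(T_v)]\le\mathbb E[\bar g(T_{v-1})]+4L\eta.\tag{7}$$

In case (I) both statements are immediate, since the input read by $v$ is independent of all earlier wires.

In case (II), write $T_{v-1}=T^a+T^c+T^\circ$, where $T^a$ and $T^c$ are the sums over the two cones. The term $T^\circ$ is $\mathcal O$-measurable.

The sums $T^a$ and $T^c$ are bounded uniformly in $N$. We can therefore choose laws $\sigma_1,\dots,\sigma_Q$, independent of $N$, such that every conditional law of either sum is within Wasserstein-1 distance $\eta$ of one of them. Let $\kappa_a$ index such an approximation to the law of $T^a$ given $(M_a,M_F)$. Define $\kappa_c$ likewise.

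The function $\bar g$ is determined by $\kappa_a$, $\kappa_c$, $M_b$, $M_F$ and the words of $W_v$ other than $M_v$. All of these are determined by $W_{v-1}$.

Now condition on $(\mathcal O,M_a,M_c)$. This fixes $W_v$, $\varepsilon_v$ and $\bar g$. The sums $T^a$ and $T^c$ are conditionally independent, with laws within $\eta$ of $\sigma_{\kappa_a}$ and $\sigma_{\kappa_c}$. Replace them by independent samples from these two laws. This changes each of the two expectations in (7) by at most $2L\eta$. After the replacement the expectations are equal, by the definition of $\bar g$, because the sampling laws and $T^\circ$ are $\mathcal G$-measurable. This proves (7).

*Wires in $D$: counting words.* Take $r\le h$. Call an interval $I=[jr,(j+1)r]$ *crowded* if $\mu_v(I)\ge(\lambda_v+\delta)r$.

Since $x_0$ is generic, the crowded intervals within distance $O(h)$ of $V_v(x_0)$ have total length $o(h)$, uniformly in $r$. We also have $z'-V_v=O(1/N)$. By (3), the upper limit in $N$ of the probability that $z'$ lies in a crowded interval is therefore at most some $\tau(h)$. Here $\tau(h)\to0$ as $h\to0$, independently of $r$ and $\eta$.

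If $z'$ lies in an uncrowded interval $I$, the value of $M_v$ is within $O(1/N)$ of $I$. For large $N$, this confines $M_v$ to a list of $K\le(\lambda_v+\delta)rN$ words.

Take $z''$ from (5), and condition on $\mathcal G$ and on $z''\in I$, with $I$ uncrowded. Let $J=M_v$ if $z''=z'$, and let $J$ be any word of the list otherwise. The variable $\alpha_vNz''$ is uniform on an interval of length $|\alpha_v|Nr\ge K\Delta_v$. The words of $W_v$ other than $M_v$ are fixed by $\mathcal G$, so we may index $g$ by $J$ alone. Lemma 1, applied to translates of the functions $g_J$, shows that

$$y\mapsto\mathbb E\Big[g_J\big(y+\alpha_vN(z''-\operatorname{val}J)\big)\,\Big|\,\mathcal G,\ z''\in I\Big]$$

lies in $\mathcal C(G_{v-1})$. Mix these functions over $I$, using $0$ for the crowded intervals. We obtain $\tilde g\in\mathcal C(G_{v-1})$ such that, everywhere,

$$\bar g\le\tilde g+L|\alpha_v|C_1\eta+\mathbb P_h\big[z''\ne z'\text{ or }z'\text{ lies in a crowded interval}\mid\mathcal G\big].$$

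Let $e(\bar g)$ be the infimum of the numbers $e\ge0$ such that $\bar g\le g+e$ for some $g\in\mathcal C(G_{v-1})$. Since $\bar g$ is determined by $W_{v-1}$, a nearly optimal $g$ can be chosen as a function of $W_{v-1}$. Hence
$$\mathbb E[\bar g(T_{v-1})]\le A_{v-1}+\mathbb E[e(\bar g)].$$
Combining this with (5), (7) and the bound on $\bar g$ gives

$$\limsup_N\,(A_v-A_{v-1})\le L(4+|\alpha_v|C_1)\eta+C_2r^{1/5}+\tau(h).$$

Let $r\to0$, then $\eta\to0$, then $h\to0$. This proves (6). $\square$

**Proof of Theorem 1.** We first make the local errors bounded. Fix $C>0$ and add to each wire new words with values in $(C/N)\mathbb Z$. Whenever $z_v$ is defined, modify the table as follows. If some operand is a new word, or if the original table would give $|\varepsilon_v|>C$, return the new word nearest to $z_v$.

The modified arithmetic has $|\varepsilon_v|\le C$ and format densities $\lambda_v+1/C$. It agrees with the original whenever all the original local errors are defined and at most $C$ in absolute value. Accuracy and the smoothness of the operations make those errors bounded in probability. So the upper limit of the probability of disagreement tends to zero as $C\to\infty$.

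If the tables are random, fix for each $N$ a realization of the modified tables for which $\mathbb P[|E_N|\le t]$ is at least its average. By induction on the wires, the resulting sequence is bounded near every generic point.

Proposition 1 and Lemma 2 now give the claimed inequality with $\lambda_v+1/C$ in place of $\lambda_v$. Let $C\to\infty$ and use dominated convergence. The statement about second moments follows from Fatou's lemma and
$$\mathbb E[E_N^2]=\int_0^\infty2t\,\mathbb P[|E_N|>t]\,dt.\qquad\square$$

**Proof of Theorem 2.** Round-to-nearest is bounded near almost every generic $x_0$. We show by induction on $v$ that the $\mathbb P_h$-law of $(\varepsilon_u)_{u\le v}$ approaches that of $(U_u/\lambda_u)_{u\le v}$, as $N\to\infty$ and then $h\to0$. Distances are measured in the bounded-Lipschitz metric, and $\lambda_u$ is evaluated at $V_u(x_0)$.

In case (II), let the labels record the local errors in the two cones, rounded to multiples of $\eta$. In either case, $(\varepsilon_u)_{u<v}$ is within $O(\eta)$ of a $\mathcal G$-measurable vector.

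Take $z''$ from (5) with $r\le h$. Given $\mathcal G$, it is a mixture of uniform variables on intervals of length $r$. The gaps of the format in these intervals have length $(1/\lambda_v+o(1))/N$, where $o(1)$ refers to the iterated limit. So the scaled rounding error of $z''$ is, conditionally on $\mathcal G$, within $o(1)$ of $U_v/\lambda_v$ in total variation.

Outside an event of probability $C_2r^{1/5}+O(\eta)+o(1)$, we have $z''=z'$ and this point is more than $C_1\eta/N$ from every rounding boundary. Then $z_v$ and $z''$ round to the same value, and their scaled errors differ by at most $C_1\eta$. Letting $r\to0$ and then $\eta\to0$ completes the induction.

By (2), the local law of $E_N$ tends to the law of $S$ given $X=x_0$. This law is continuous because $\alpha_s=1$. Apply Lemma 2 to $\{E_N\le t\}$ and to its complement to obtain convergence in distribution. Optimality follows from Theorem 1. $\square$

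### A.5 Proofs for §4.3

Fusing preserves accuracy and boundedness near a point. It does not change the formats or sensitivities of the remaining wires.

**Proof of Corollary 1.** Fuse the inner operation. The first program becomes an FMA. The second is locally $\pm\exp(\log|a+b|+\log|c|)$, and $\partial_a\partial_b\log|a+b|\ne0$. In both cases all remaining wires are dispersive, so Theorem 1 applies. $\square$

**Proof of Theorem 3.** Fix a generic $x_0$. Give wire $v$ the weight $w_v=|\alpha_v|/\lambda_v\in[0,\infty]$, evaluated at $x_0$, with $w_v=0$ when $\alpha_v=0$.

*Choosing the wires.* We partition the wires into paths, in program order. Each conversion starts a path. Let $\bar w_u$ be the largest weight on the path through $u$, up to and including $u$. At any other wire $v$, the private operand with the smallest $\bar w$ extends its path to $v$. All other private operands end their paths, as does every shared wire. Break ties by a fixed rule.

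Let $D=D(x_0)$ contain one wire of largest weight from each path. Its weights are the numbers $\bar w_u$, where $u$ ranges over the ends of the paths.

*Applying the lower bound.* Fuse every private wire outside $D$ into its user. The input at the start of a path is now read directly by the selected wire on that path. Each remaining wire reads at most one input, and the wires of $D$ are dispersive of type (I). Only finitely many fused programs arise as $x_0$ varies.

Modify the arithmetic as in the proof of Theorem 1. Apply Proposition 1 at each $x_0$ to the corresponding fused program, apply Lemma 2, and let $C\to\infty$. This gives

$$\limsup_N\mathbb P[|E_N|\le t]\le\mathbb P\big[|S_{D(X)}|\le t\big],\qquad\liminf_N\mathbb E[E_N^2]\ge\mathbb E[S_{D(X)}^2].$$

*Comparing with the model.* Condition on $X=x_0$. If some weight is infinite, then so is a selected weight, and both $S$ and $S_D$ are infinite. Assume that all weights are finite.

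A wire $u'$ that does not end its path extends it to some wire $v$. Pair $u'$ with another private operand $u$ of $v$. Then $u$ ends its path, and $w_{u'}\le\bar w_{u'}\le\bar w_u$. Distinct wires $u'$ receive distinct partners.

Thus $S$ splits into independent groups of one or two terms, one group for each end $u$, with all weights in the group at most $\bar w_u$. Such a group has variance at most twice that of $\bar w_uU_u$. Hence $\mathbb E[S^2]\le2\,\mathbb E[S_D^2]$.

The group is also symmetric, unimodal and supported in $[-\bar w_u,\bar w_u]$. It is therefore more peaked than the uniform variable $2\bar w_uU_u$. By Birnbaum's theorem, $S$ is more peaked than $2S_D$, that is,
$$\mathbb P[|S_D|\le t]\le\mathbb P[|S|\le2t].$$
Integrating over $x_0$ proves both bounds.

*Sharpness.* Add $n$ independent uniform inputs on $[0,1]$ in fixed-point, with spacing $1/N$ on all $2n-1$ wires. The additions are exact, so $|E_N|\le n/2$ and $\mathbb E[E_N^2]\to n/12$. The model error has variance $(2n-1)/12$ and support $[-(2n-1)/2,(2n-1)/2]$. Let $n\to\infty$. $\square$

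### A.6 Proofs for §5

**Proof of Theorem 4.** *Lower bounds.* Take deterministic arithmetics along a subsequence on which $\mathbb E[E_N^2]$ converges to $\liminf N^2\,\mathrm{OPT}(N)$. We may assume that this limit is finite. We first assign new values to the intermediate words, so that the sequence becomes accurate.

Fix $v\ne s$, and let $Y$ collect the inputs outside its subexpression. Then $f=H_Y(V_v)$, where $H_Y$ is almost surely an invertible Möbius map. The computed output is a function of $(M_v,Y)$.

Given $M_v$, draw $V'$ from the conditional law of $V_v$, independently of $(V_v,Y)$. The inputs are independent, so $(V',M_v,Y)$ and $(V_v,M_v,Y)$ have the same law. Both $H_Y(V_v)$ and $H_Y(V')$ are therefore within $O(1/N)$ of $\hat f$ in probability. Almost surely, $H_Y^{-1}$ is Lipschitz near $f$, with a radius and a constant that do not depend on $N$. Hence $N(V_v-V')$ is bounded in probability.

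Give each word the conditional median of $V_v$ as its value. Then
$$\mathbb P[|V_v-\hat V_v|>y]\le2\,\mathbb P[|V_v-V'|>y],$$
so the sequence is now accurate. The tables and the output are unchanged.

Along a further subsequence, format densities exist and satisfy $\int\lambda_v\le\nu_v$. Hölder's inequality gives

$$\mathbb E[S^2]=\frac1{12}\sum_v\int\frac{\gamma_v}{\lambda_v^2}\ge\frac1{12}\sum_v\frac{\big(\int\gamma_v^{1/3}\big)^3}{\big(\int\lambda_v\big)^2}\ge B .$$

Theorem 3 yields the bound $B/2$. If every arithmetic operation is an FMA, Theorem 1 yields $B$. The assumption on the support was not used.

*Upper bound.* Fix $\delta>0$. For each wire, take a compact interval whose interior contains the range of $V_v$. On it, choose a smooth positive $\lambda_v$ with $\int\lambda_v<\nu_v$, in such a way that
$$\frac1{12}\sum_v\int\frac{\gamma_v}{\lambda_v^2}\le B+\delta.$$
Suitable functions are obtained by adding a small constant to $\gamma_v^{1/3}$, mollifying and normalizing.

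Let $\Lambda_v$ be a primitive of $\lambda_v$, and take independent offsets $\theta_v$, uniform on $[0,1]$. Round $z_v$ to $\Lambda_v^{-1}((j+\theta_v)/N)$, where $j$ is the integer nearest to $N\Lambda_v(z_v)-\theta_v$. For large $N$ this uses at most $\nu_vN$ words.

The value $z_v$ depends only on $X$ and the earlier offsets. The residuals $U_v=N\Lambda_v(z_v)-\theta_v-j$ are therefore uniform on $[-\frac12,\frac12]$, independent of each other and of $X$. By compactness and Taylor's formula, $E_N=S+O(1/N)$ uniformly. So for each $N$, some fixed choice of offsets has $\mathbb E[E_N^2]\le B+\delta+o(1)$. Let $\delta\to0$. $\square$

**Proof of (1).** Apply the FMA lower bound of Theorem 4 with all $\nu_v=1$, and keep only the accumulator wires. The $k$-th accumulator has sensitivity 1. After division by $\sqrt k$, its density converges in $L^1$ to the standard normal density $\phi$, by the local limit theorem for densities.

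Since $(\int\phi^{1/3})^3=6\sqrt3\,\pi$, Fatou's lemma shows that this wire contributes at least $(\sqrt3\,\pi/2-o(1))\,k$ to $B$. Summing over $k\le n$ gives (1). $\square$
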